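\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Identification of Multivariate Measurement Error Models by Differencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of
\citet{Hu2025}: under Kruskal's rank condition, three noisy linear measurements
of independent latent factors identify the factor loadings and all the latent
distributions, even if no measurement is injective. The original proof combines
Kruskal's theorem on tensor decompositions with Kotlarski's identity. The proof
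here uses neither. One second difference of the observed log characteristic
function removes all the errors and all the factors but one, and both the
loadings and the distributions follow from this identity. The argument also
needs less. A rank condition on two of the measurements is enough, and the
factors need only be non-normal rather than skewed.
\end{abstract}

\section{Introduction}

Skills, preferences and health are multidimensional, and a test or a survey
usually records a few noisy combinations of their components. There may be more
components than independent combinations, even after all the measurements are
pooled. \citet[Theorem 1]{Hu2025} shows that a linear model of this kind is
identified nonetheless. His proof recovers the loadings from a tensor of third
moments by the uniqueness theorem of \citet{Kruskal1977}. It then builds two
scalar measurements of each factor and applies Kotlarski's identity. Most of the
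difficulty lies in Kruskal's theorem. Its more accessible proofs, by
\citet{Rhodes2010}, \citet{LovitzPetrov2023} and \citet{BlomenhoferLovitz2026},
still take pages of combinatorial or geometric argument.

This paper shows that the tensor can be dispensed with. The log characteristic
function of the data is a sum with one term for each factor and one for each
error vector. Each term is constant along certain directions, so it can be
differenced out like a fixed effect. Two well-chosen differences leave a single
factor. If a competing model lacked the loading vector of that factor, further
differences would force the factor to be normal. This identifies the loadings.
The same two differences then identify the distribution of the factor.

The main contribution is the simplicity of this argument. It consists of three
short steps and two classical facts about functions of one variable, each of
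which is proved here in a paragraph. Nothing is assumed beyond the basic
properties of characteristic functions. As a by-product, the condition
$\kappa_1+\kappa_2+\kappa_3\geq 2L+2$ on the Kruskal ranks of the loading
matrices, with $L$ factors, is weakened to $\kappa_1+\kappa_2\geq L+1$, and no
moments beyond the means are required.

The ingredients come from several literatures. The pair of projections that share
exactly one factor is due to \citet{Hu2025}, who uses it after the loadings are
known. Differencing a log characteristic function until it is a polynomial goes
back to \citet{Darmois1953} and \citet{Skitovich1954}. Its use to match the
columns of two linear representations is due to \citet{Rao1966} and
\citet[Chapter 10]{KLR1973}; see \citet{KhatriRao1972} for vector components.
\citet{Forre2026} gives a recent account based on the same two classical facts,
and Lemma \ref{lem:loadings} below adapts this argument. In general it determines
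log characteristic functions only up to polynomials. The point here is that
differencing along Hu's projections removes both that ambiguity and the
unrestricted error vectors. Among models with two measurements,
\citet{Reiersol1950} treats one non-normal factor, and \citet{PBL2016} identify
the loadings from the log characteristic function when both loading matrices have
full column rank. With known loadings, \citet{BonhommeRobin2010} recover factor
distributions from its second derivatives.

The scope of this paper is the linear model with independent factors.
\citet{Hu2025} has separate results under mean independence, for correlated
factors and for nonlinear measurements, and these are not reproved here.

Section \ref{sec:model} sets up the model. Section \ref{sec:loadings} identifies
the loadings, Section \ref{sec:distributions} identifies the distributions, and
Section \ref{sec:summary} summarizes. The Appendix contains the proofs.

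\section{The 3-measurement model}\label{sec:model}

Let $X^*=(X^*_1,\dots,X^*_L)^T$ be the latent factors. The data reveal the joint
distribution of
\begin{equation}\label{eq:model}
X^i=M^iX^*+\varepsilon^i\in\R^{K_i},\qquad i=1,2,3 .
\end{equation}
Stack the $X^i$ into a vector $X$ and the $M^i$ into a matrix $M$ with columns
$m_1,\dots,m_L$. We write $\phi_Y$ for the characteristic function of $Y$, and we
count constants as normal random variables.

\begin{assumption}\label{ass:main}
The factors and the errors satisfy the following.
\begin{enumerate}
\item $X^*_1,\dots,X^*_L,\varepsilon^1,\varepsilon^2,\varepsilon^3$ are mutually
independent with mean zero.
\item No $X^*_l$ is normal.
\item $\phi_{X^i}$ has no zero on $\R^{K_i}$, for $i=1,2,3$.
\end{enumerate}
\end{assumption}

Dependence within each $\varepsilon^i$ is unrestricted. Assumptions 1 and 2 of
\citet{Hu2025} amount to parts 1 and 3, continuous densities, and
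$E[(X^*_l)^3]\neq0$ for all $l$. A centered normal variable has third moment
zero, so they imply Assumption \ref{ass:main}.

The Kruskal rank $\kappa_i$ of $M^i$ is the largest $k\leq L$ such that any $k$
columns of $M^i$ are linearly independent. Hu imposes
\begin{equation}\label{eq:kruskal}
\kappa_1+\kappa_2+\kappa_3\geq 2L+2 .
\end{equation}
Since $\kappa_3\leq L$, this implies the only rank condition we shall use,
\begin{equation}\label{eq:rank}
\kappa_1+\kappa_2\geq L+1 .
\end{equation}
Condition (\ref{eq:rank}) forces $\kappa_1,\kappa_2\geq1$, so $M^1$ and $M^2$
have no zero column.

\begin{definition}
An \textbf{alternative representation} is a model
$\tilde X^i=\tilde M^i\tilde X^*+\tilde\varepsilon^i$, $i=1,2,3$, with
$\tilde L\leq L$ factors, which satisfies Assumption \ref{ass:main}.1 and in
which $\tilde X$ has the same distribution as $X$.
\end{definition}

No rank or non-normality condition is placed on the alternative. We delete any of
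its factors whose loadings are all zero, which only lowers $\tilde L$. The
columns $\tilde m_k$ of its stacked loading matrix $\tilde M$ are then nonzero.

\section{Identification of factor loadings}\label{sec:loadings}

Assumption \ref{ass:main} and condition (\ref{eq:rank}) are in force throughout
this section. Partition $t=(t^1,t^2,t^3)$ in the same way as $X$. By
independence,
\[
\phi_X(t)=\prod_{k=1}^{L}\phi_{X^*_k}(m_k^Tt)\prod_{i=1}^3\phi_{\varepsilon^i}(t^i).
\]
Setting two blocks of $t$ to zero gives $\phi_{X^i}$. Hence no
$\phi_{\varepsilon^i}$ has a zero and, because $M^1$ has no zero column, neither
does any $\phi_{X^*_k}$. Therefore $\phi_X$ has no zero, and neither do the
characteristic functions in the corresponding product for an alternative
representation. Each of these functions has a unique continuous logarithm that
vanishes at the origin. With $\Psi=\log\phi_X$, $\psi_k=\log\phi_{X^*_k}$,
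$\eta_i=\log\phi_{\varepsilon^i}$, and tildes for the alternative, we obtain
\begin{align}
\Psi(t)&=\sum_{k=1}^{L}\psi_k(m_k^Tt)+\sum_{i=1}^3\eta_i(t^i)\label{eq:true}\\
&=\sum_{k=1}^{\tilde L}\tilde\psi_k(\tilde m_k^Tt)+\sum_{i=1}^3\tilde\eta_i(t^i).
\label{eq:alt}
\end{align}

Let $\Delta_hg(t)=g(t+h)-g(t)$. These operators commute, and
\begin{equation}\label{eq:rule}
\Delta_h\big[f(m^Tt)\big]=(\Delta_{m^Th}f)(m^Tt),
\quad\text{which is zero if } m^Th=0 .
\end{equation}
A difference in $t^1$ can remove $\kappa_1-1$ factors from (\ref{eq:true}) while
keeping a given one, and a difference in $t^2$ can remove $\kappa_2-1$ more.
Together they also remove the errors. This gives the identity on which the proof
rests.

\begin{lemma}\label{lem:isolate}
For each $l$ there are vectors $u=(u^1,0,0)$ and $v=(0,v^2,0)$ with
\begin{equation}\label{eq:uv}
m_l^Tu=m_l^Tv=1,\qquad (m_k^Tu)(m_k^Tv)=0\quad\text{for all }k\neq l .
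\end{equation}
For all $t$ and all $s\in\R$, they satisfy
\begin{equation}\label{eq:key}
\Delta_{su}\Delta_{sv}\Psi(t)=(\Delta_s^2\psi_l)(m_l^Tt).
\end{equation}
\end{lemma}
\noindent\textbf{Proof}: Appendix \ref{app:isolate}.

\medskip
The two classical facts are due to \citet{Frechet1909} and
\citet{Marcinkiewicz1939}, respectively.

\begin{lemma}\label{lem:classical}
(a) If $f:\R\to\mathbb{C}$ is continuous and $\Delta_s^nf\equiv0$ for all
$s\in\R$, then $f$ is a polynomial of degree less than $n$.

(b) If $Y$ is a real random variable and $\phi_Y=e^P$ on $\R$ for a polynomial
$P$, then $Y$ is normal.
\end{lemma}
\noindent\textbf{Proof}: Appendix \ref{app:classical}.

\medskip
If the direction $m_l$ were missing from (\ref{eq:alt}), we could difference out
every term there, and (\ref{eq:key}) would make $\psi_l$ a polynomial.
Non-normality excludes this, and we arrive at

\begin{lemma}\label{lem:loadings}
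Every alternative representation has $\tilde L=L$ and, after its factors are
reordered, $\tilde m_l=c_lm_l$ with $c_l\neq0$ for all $l$.
\end{lemma}
\noindent\textbf{Proof}: Appendix \ref{app:loadings}.

\medskip
Notice that $c_l$ is common to the three measurements. The tensor of moments
$E[X^1_aX^2_bX^3_c]$ does not give this by itself, since it is unchanged when
$(M^1,M^2)$ is replaced by $(2M^1,M^2/2)$. A proof through that tensor needs a
further argument for the relative scales before Kotlarski's identity can be
applied. No such step arises here.

\section{Identification of distributions}\label{sec:distributions}

Once the loadings are fixed, the left side of (\ref{eq:key}) is known. It
determines $\psi_l$ up to a linear function, which the zero mean pins down. The
error terms in (\ref{eq:true}) then follow by subtraction. The outcome is

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold and let $\kappa_1+\kappa_2\geq L+1$. Then
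every alternative representation has $L$ factors. After these are permuted and
rescaled, $\tilde M^i=M^i$ for $i=1,2,3$, and
$(\tilde X^*,\tilde\varepsilon^1,\tilde\varepsilon^2,\tilde\varepsilon^3)$ has
the same distribution as $(X^*,\varepsilon^1,\varepsilon^2,\varepsilon^3)$.
\end{theorem}
\noindent\textbf{Proof}: Appendix \ref{app:main}.

\medskip
We saw in Section \ref{sec:model} that Hu's hypotheses imply these. When
densities exist, $p(X^i|X^*)=p_{\varepsilon^i}(X^i-M^iX^*)$. His theorem is
therefore a special case.

\begin{corollary}[\citealp{Hu2025}, Theorem 1]
In model (\ref{eq:model}), let Assumptions \ref{ass:main}.1 and \ref{ass:main}.3
hold, let the densities be continuous, and let $E[(X^*_l)^3]\neq0$ for all $l$.
Under condition (\ref{eq:kruskal}), the density
\[
p(X^1,X^2,X^3)=\int p(X^1|X^*)\,p(X^2|X^*)\,p(X^3|X^*)\,p(X^*)\,dX^*
\]
determines $M^1,M^2,M^3$ up to permutation and scaling of the factors. Given
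their order and scale, it determines $p(X^*)$ and $p(X^i|X^*)$ for $i=1,2,3$.
\end{corollary}

\subsection{An illustration}

Take three factors and repeated two-dimensional measurements with
\[
M^1=M^2=M^3=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}.
\]
The stacked matrix has rank $2$, so no combination of the measurements is
injective. Each $\kappa_i$ equals $2$, so (\ref{eq:rank}) holds although
(\ref{eq:kruskal}) fails. For $l=1$, choose $u^1=(1,0)^T$ and $v^2=(1,-1)^T$.
Then $u^TM=(1,0,1)$ and $v^TM=(1,-1,0)$. Differencing along $u$ removes $X^*_2$,
$\varepsilon^2$ and $\varepsilon^3$. Differencing along $v$ removes $X^*_3$ and
$\varepsilon^1$. Only $X^*_1$ is left.

The bound $L+1$ in Theorem \ref{thm:main} cannot be lowered to $L$. Let $L=2$,
$M^1=(1,1)$, $M^2=(1,-1)$ and $M^3=0$. Let $X^*_l=Y_l+G_l$, where the $Y_l$ are
centered exponential, the $G_l$ and the errors are standard normal, and all are
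independent. The variables $G_1+G_2$ and $G_1-G_2$ are independent, so they can
be moved into $\varepsilon^1$ and $\varepsilon^2$. This changes the error
distributions and leaves $X$ unchanged.

\section{Summary}\label{sec:summary}

With independent factors, the linear multivariate measurement error model is
identified by the single identity (\ref{eq:key}). Differencing it further
identifies the loadings, and solving it identifies the distributions. The Kruskal
ranks serve only to construct the two directions $u$ and $v$. This is why no
result on tensors is needed, and why the third loading matrix can be arbitrary.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:isolate}}\label{app:isolate}

Since $L-1\leq(\kappa_1-1)+(\kappa_2-1)$, we can split the indices $k\neq l$ into
sets $S_1$ and $S_2$ with $|S_i|\leq\kappa_i-1$. The columns of $M^1$ indexed by
$S_1\cup\{l\}$ are linearly independent. So some $u^1$ has inner product $1$ with
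column $l$ and $0$ with the columns in $S_1$. Choose $v^2$ in the same way from
$M^2$ and $S_2$. This gives (\ref{eq:uv}).

The operator $\Delta_{su}\Delta_{sv}$ annihilates any function of a single block
$t^i$, because $u$ or $v$ is zero in that block. By (\ref{eq:rule}) and
(\ref{eq:uv}), it annihilates $\psi_k(m_k^Tt)$ for $k\neq l$ and sends
$\psi_l(m_l^Tt)$ to $(\Delta_s^2\psi_l)(m_l^Tt)$. Applying it to (\ref{eq:true})
gives (\ref{eq:key}). QED.

\subsection{Proof of Lemma \ref{lem:classical}}\label{app:classical}

These are the standard arguments, included for completeness.

(a) For $N\geq1$, let $P_N$ be the polynomial of degree less than $n$ that agrees
with $f$ at $0,1/N,\dots,(n-1)/N$. The recursion $\Delta_{1/N}^n(f-P_N)=0$, run
forward and backward, gives $f=P_N$ at all integer multiples of $1/N$. The $P_N$
thus agree on the integers, so they all equal $P_1$. Hence $f=P_1$ on the
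rationals, and on $\R$ by continuity.

(b) Because $\phi_Y$ is smooth, $Y$ has all moments and
$\phi_Y^{(j)}(0)=\mathrm{i}^jE[Y^j]$ \citep[Section 2.3]{Lukacs1970}. So
$\sum_jE[Y^j]z^j/j!$ is the Taylor series of the entire function $e^{Q(z)}$,
where $Q(z)=P(-\mathrm{i}z)$. Its even terms show that $E[\cosh(rY)]<\infty$ for
all $r>0$. Dominated convergence then gives $E[e^{zY}]=e^{Q(z)}$ for all complex
$z$. From $|E[e^{zY}]|\leq E[e^{(\re z)Y}]$ we get
\[
\re Q(z)\leq\re Q(\re z).
\]
Suppose $Q$ has leading term $cz^n$ with $n\geq3$. At most two of the $n$
solutions of $c\,\omega^n=|c|$ are real, so one of them has $|\re\omega|<1$. Put
$z=r\omega$, divide by $r^n$, and let $r\to\infty$. This yields
$|c|\leq|c|\,|\re\omega|^n<|c|$, a contradiction. Hence $P$ has degree at most
$2$, and $Y$ is normal. QED.

\subsection{Proof of Lemma \ref{lem:loadings}}\label{app:loadings}

Fix $l$, take $u$ and $v$ from Lemma \ref{lem:isolate}, and suppose that no
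$\tilde m_k$ is a multiple of $m_l$. Then for each $k$ there is a vector $h_k$
with $\tilde m_k^Th_k=0$ and $m_l^Th_k=1$. In (\ref{eq:alt}), $\Delta_{sh_k}$
annihilates the term of the $k$-th factor, and $\Delta_{su}\Delta_{sv}$
annihilates the error terms. Using (\ref{eq:key}) and (\ref{eq:rule}), we get
\[
0=\Delta_{sh_1}\cdots\Delta_{sh_{\tilde L}}\Delta_{su}\Delta_{sv}\Psi(t)
=(\Delta_s^{\tilde L+2}\psi_l)(m_l^Tt)\qquad\text{for all }s,t .
\]
As $m_l^Tt$ ranges over $\R$, Lemma \ref{lem:classical} shows that $\psi_l$ is a
polynomial and that $X^*_l$ is normal. This contradicts Assumption
\ref{ass:main}.2.

Thus each $m_l$ has a nonzero multiple among the $\tilde L\leq L$ columns of
$\tilde M$. No two of the $m_l$ are proportional, because $m_k=c\,m_l$ with
$k\neq l$ would give $c^2=0$ in (\ref{eq:uv}), whereas $m_k\neq0$. These
multiples are therefore $L$ distinct columns, and they exhaust $\tilde M$. QED.

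\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Reorder the alternative factors as in Lemma \ref{lem:loadings}, and replace
$(\tilde m_l,\tilde X^*_l)$ by $(\tilde m_l/c_l,\,c_l\tilde X^*_l)$. Then
$\tilde M=M$, so the computation that gave (\ref{eq:key}) applies to
(\ref{eq:alt}) with the same $u$ and $v$:
\[
(\Delta_s^2\psi_l)(m_l^Tt)=\Delta_{su}\Delta_{sv}\Psi(t)
=(\Delta_s^2\tilde\psi_l)(m_l^Tt)\qquad\text{for all }s,t .
\]
By Lemma \ref{lem:classical}(a), $\psi_l-\tilde\psi_l$ is a polynomial of degree
at most one. It vanishes at $0$, and so does its derivative, because both factors
have mean zero. Hence $\psi_l=\tilde\psi_l$ for every $l$. Comparing
(\ref{eq:true}) with (\ref{eq:alt}) when only the block $t^i$ is nonzero now
gives $\eta_i=\tilde\eta_i$. Each factor and each error vector thus has the same
distribution in the two representations. By independence, the joint distributions
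agree as well. QED.

\end{document}
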